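# A Short Proof that Bayesian Experimentation Learns Treatment Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cripps (2016) studies a Bayesian policy maker who meets randomly drawn subjects one at a time and does not know the convex set of subjects who benefit from treatment. His main result is that she learns this set, whatever her discount factor. This paper gives a short, self-contained proof under the same assumptions. The proof rests on the fact that $t$ observations cannot detect a rescaling of the set by a factor $1+o(1/t)$, and it excludes over-treatment and under-treatment together. *Journal of Economic Literature* Classification Numbers: C11, C44, D83

Keywords: Bandit Problems, Complete Learning, Myopic Policies, Treatment Choice.

## 1. INTRODUCTION

In this paper I give a short proof of the learning theorem of Cripps (2016). A policy maker decides whether to treat each of a sequence of random subjects, and sees a noisy outcome only when she treats. The subjects who benefit form an unknown convex polyhedron. The theorem says that in the long run she treats the subjects inside this set and no others, however impatient she is.

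The difficulty is that her own caution might stop her learning. Cripps locates the remedy in the *marginal* subjects, who are promising enough to be treated but doubtful enough for their outcomes to be informative. This margin becomes thin as data accumulate, so one must show that subjects keep landing in it.

The idea used here is to rescale the treatment set. If it is shrunk by a factor $1+o(1/t)$, then with high probability none of the first $t$ subjects changes sides. The policy maker cannot tell the two sets apart, so her posterior is almost unchanged by the rescaling. Her beliefs therefore cannot pass from confidence to doubt across a layer with volume much below $1/(t\log t)$, and these volumes have an infinite sum. If she stayed uncertain about some subject, each arrival in the layer between that subject and the origin would move her belief about him by a fixed amount. A bounded martingale cannot make infinitely many such moves.

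The only earlier argument I know of is in Cripps's manuscript, which is a preliminary draft. It deals with over-treatment (his Theorem 1) and under-treatment (his Theorem 2) separately, in eight steps. These use coverings of boundaries, Egoroff's theorem, convexity of the limiting treated set, a net of separating hyperplanes and a comparison of likelihood integrals. Positive discount factors are then reached through an asymptotic myopia result. The proof below replaces all of this with one coupling, one comparison of volumes and an elementary bound on the value of information. It also gives a little more: beliefs converge locally uniformly, under any policy that treats whenever treatment has a positive expected current payoff.

Several ingredients are borrowed. The focus on marginal subjects, the set $\Phi_z$ and the updating inequality in Lemma 2 come from Cripps. The martingale approach to posterior consistency is due to Doob (1949), and Easley and Kiefer (1988) use it in the study of experimentation. Comparing two parameters that generate nearly the same data is the method of Le Cam (1973), and the $1/t$ limit on locating a discontinuity is classical (Ibragimov and Has'minskii (1981)). The contribution here is to turn that limit on estimation into a guarantee of exploration.

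A wider literature asks when random covariates make deliberate exploration unnecessary. It begins with Woodroofe (1979) and includes the results of Bastani, Bayati, and Khosravi (2021) on linear rewards with diverse covariates. Slivkins, Xu, and Zuo (2025) characterise the success of a greedy rule when there are finitely many contexts and reward functions. Jiang, Jiang, and Pacchiano (2021) show that a greedy rule with one-sided feedback can fail when the covariate distribution has an atom. None of these results is used below.

Section 2 sets out the model and Section 3 bounds the optimal policy. Section 4 proves the main result.

### 1.1. An Example with a Shrinking Margin

Cripps's one-dimensional example illustrates the idea. Subjects are uniform on $[-1,1]$, the treatment set is $[-1,\gamma]$ with $\gamma$ uniform on $[0,1]$, and outcomes are noiseless. The posterior is uniform on an interval around $\gamma$ whose endpoints are past subjects, or $0$ or $1$. The chance that one of the first $t$ subjects falls within $c/t$ of $\gamma$ is at most $c$. So under any policy the length of this interval is typically at least of order $1/t$.

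Subjects in the second quarter of the interval benefit with posterior probability between $\frac12$ and $\frac34$. They are treated, their outcomes are informative, and $\sum 1/t$ diverges. With noise and several dimensions the posterior has no such simple form, but the rescaling argument does not need one.

## 2. MODEL

The space of subjects is $\mathcal X:=\{x\in\mathbb R^n:\|x\|\le M\}$, where $M>1$. Let $v$ be Lebesgue measure on $\mathbb R^n$, scaled so that $v(\mathcal X)=1$. A parameter $\theta=(\gamma_k,\lambda_k)_{k=1}^K$ is drawn from a prior $\mu$ on $\Theta:=([0,1]\times\mathbb S^{n-1})^K$. It determines the treatment set

$$S=f(\theta):=\{x\in\mathbb R^n:\lambda_k^Tx\le\gamma_k\ \text{ for } k=1,\dots,K\},$$

which is closed, convex and contains the origin. The hypotheses of Cripps's two theorems are maintained throughout.

**ASSUMPTION 1:** *The prior $\mu$ has a density with respect to Lebesgue measure on $\Theta$ (with surface measure on the spheres). For some $\phi>0$, the ball $\Phi:=\{x\in\mathcal X:\|x\|\le\phi\}$ lies in $S$ almost surely.*

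At each date $t=0,1,\dots$ a subject $x_t$ is drawn uniformly from $\mathcal X$. The policy maker sees $x_t$, chooses to treat ($D_t=1$) or not ($D_t=0$), and observes the utility

$$y_t=D_t\,\xi_t\,\bigl(2\cdot\mathbb 1_S(x_t)-1\bigr).$$

The noise $\xi_t\in\{-1,+1\}$ has mean $\beta\in(0,1)$, so treatment is worth $\beta$ inside $S$ and $-\beta$ outside it.

The history is $h_t:=(x_s,y_s)_{s<t}$. A policy $\sigma$ is a sequence of Borel rules $D_t=\sigma_t(h_t,x_t,u_t)$, where $u_t$ is a uniform randomising device. The variables $\theta$, $x_t$, $\xi_t$, $u_t$ ($t\ge0$) are mutually independent. Write $\mathcal F_t$ for the $\sigma$-field generated by $h_t$, and $\mathcal F_\infty$ for the one generated by the whole history.

Under every policy, Bayes' rule gives the posterior

$$\mu_t(d\theta)\ \propto\ \prod_{s<t}\Bigl[1+\beta y_s\bigl(2\cdot\mathbb 1_{f(\theta)}(x_s)-1\bigr)\Bigr]\,\mu(d\theta).\tag{1}$$

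Conditional probabilities of events about $S$, given $\mathcal F_t$, are always computed from (1). In particular, let

$$\pi_t(x):=\mathbb P(x\in S\mid\mathcal F_t),\qquad x\in\mathbb R^n.$$

The function $\pi_t$ equals one on $\Phi$ and is non-increasing along every ray from the origin.

## 3. THE POLICY MAKER'S OPTIMISATION

This section shows that optimal behaviour lies between two threshold rules. Nothing else about it will be needed.

Fix a discount factor $\delta\in[0,1)$. Let $w_\sigma(\theta)\in[-\beta,\beta]$ be the expectation of $(1-\delta)\sum_t\delta^ty_t$ under $\sigma$, given $\theta$. It is convenient to define the value function for all finite measures $\nu$ on $\Theta$:

$$U(\nu):=\sup_\sigma\int w_\sigma\,d\nu .$$

Suppose the subject at date $t$ is $x$, and let $\mu_{t,x}$ be the restriction of $\mu_t$ to $\{\theta:x\in f(\theta)\}$. If $x$ is treated, the posterior after the outcome $\pm1$, multiplied by the probability of that outcome, is

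$$\mu_t^\pm:=\tfrac12(1\mp\beta)\,\mu_t\pm\beta\,\mu_{t,x}.$$

If $x$ is not treated, beliefs do not change. As $U$ is positively homogeneous, the advantage of treating $x$ is

$$H_t(x):=(1-\delta)\beta\bigl(2\pi_t(x)-1\bigr)+\delta\bigl[U(\mu_t^+)+U(\mu_t^-)-U(\mu_t)\bigr].\tag{2}$$

Call a policy *$\delta$-optimal* if, almost surely, it treats when $H_t(x_t)>0$ and does not treat when $H_t(x_t)<0$. For $\delta>0$ every payoff-maximising policy is of this kind (Appendix A.2). Cripps's optimal policy is the one that treats the subjects in

$$T_t:=\{x\in\mathcal X:H_t(x)\ge0\}.$$

His myopic policy is the case $\delta=0$, where $T_t=\{x\in\mathcal X:\pi_t(x)\ge\frac12\}$.

**LEMMA 1:** *If $\pi_t(x)>\frac12$, then $H_t(x)>0$. If $\pi_t(x)<\frac12(1-\delta)$, then $H_t(x)<0$.*

The short proof is in Appendix A.1. The first claim is the familiar fact that information has non-negative value. The second holds because little can be learned from a subject who is almost certainly outside $S$.

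**DEFINITION 1:** *A policy is* willing *if, almost surely, $D_t=1$ whenever $\pi_t(x_t)>\frac12$.*

By Lemma 1, every $\delta$-optimal policy is willing.

## 4. LEARNING THE TREATMENT SET

We first establish two properties of the posteriors. Together they show that a willing policy maker learns whether any given subject is in $S$. The result for the whole set then follows from its convexity.

### 4.1. Two Properties of Bayesian Learning

We use two textbook facts about the martingale $m_t=\mathbb P(F\mid\mathcal F_t)$ of an event $F$. It converges almost surely to $\mathbb P(F\mid\mathcal F_\infty)$ (Lévy's theorem). Its increments are orthogonal, so $\sum_tE(m_{t+1}-m_t)^2\le1$. See Williams (1991, Chapters 12 and 14).

The first property is that treating a doubtful subject moves beliefs about the subjects beyond him. For $z\in\mathcal X$, let $\Phi_z\subseteq\mathcal X$ be the convex hull of $\Phi\cup\{z\}$.

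**LEMMA 2:** *If $x_t\in\Phi_z$ is treated, then $|\pi_{t+1}(z)-\pi_t(z)|\ge\beta\,\pi_t(z)\,(1-\pi_t(x_t))$.*

*Proof.* For $\mu$-almost every $\theta$, $z\in f(\theta)$ implies $\Phi_z\subseteq f(\theta)$. So (1) gives

$$\pi_{t+1}(z)=\pi_t(z)\,\frac{1+\beta y_t}{1+\beta y_t(2\pi_t(x_t)-1)}.$$

The numerator and denominator differ by $2\beta(1-\pi_t(x_t))$, and the denominator lies in $(0,2)$. □

The second property is that beliefs cannot fall too steeply along rays. For $t\ge2$ define $a_t>1$ by

$$a_t^n=1+\frac1{t\log t}.$$

**LEMMA 3:** *Under any policy there are $\mathcal F_t$-measurable random variables $\omega_t\ge0$ such that $E\omega_t\to0$ and*

$$\pi_t(a_tx)\ge\pi_t(x)-\omega_t\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Let $d(P,Q):=\sup_F|P(F)-Q(F)|$ be the total variation distance, which is half the $L^1$ distance between densities. Write $a=a_t$. Let $\theta/a$ be $\theta$ with every $\gamma_k$ divided by $a$, so that $f(\theta/a)=S/a$, and let $\nu^a$ denote the image of a measure $\nu$ under $\theta\mapsto\theta/a$. The set $\{\theta:x\in f(\theta)\}$ has measure $\pi_t(x)$ under $\mu_t$ and measure $\pi_t(ax)$ under $\mu_t^a$. So the inequality holds with $\omega_t:=d(\mu_t,\mu_t^a)$.

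Let $h_t'$ be the history obtained when $\theta$ is replaced by $\theta/a$, keeping the same policy and the same $x_s,\xi_s,u_s$. Compare the laws of the three pairs

$$(\theta,h_t),\qquad(\theta/a,h_t'),\qquad(\theta/a,h_t).$$

The first two are produced from $\mu$ and $\mu^a$ by the same mechanism, so their distance is at most $d(\mu,\mu^a)$.

The last two pairs are equal unless one of $x_0,\dots,x_{t-1}$ lies in $C\setminus(C/a)$, where $C:=S\cap\mathcal X$. Since $C/a\subseteq C$, this set has volume $(1-a^{-n})v(C)\le a^n-1$. So their distance is at most $t(a^n-1)=1/\log t$.

The first and third pairs share the coordinate $h_t$, and given $h_t$ their other coordinates have laws $\mu_t$ and $\mu_t^a$. Integrating the absolute difference of densities over $\Theta$ first, we see that their distance is $E\omega_t$. By the triangle inequality,

$$E\omega_t\le d(\mu,\mu^{a_t})+\frac1{\log t}.$$

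Finally, if $\mu$ has density $g(\gamma,\lambda)$, extended by zero outside $\Theta$, then $\mu^a$ has density $a^Kg(a\gamma,\lambda)$. This tends to $g$ in $L^1$ as $a\to1$: the claim is clear for continuous functions of compact support, these are dense, and the rescaling preserves $L^1$ norms. Hence $d(\mu,\mu^{a_t})\to0$. □

### 4.2. Learning About One Subject

Lemma 3 makes the margin thick, and Lemma 2 makes each arrival in it count. We now combine them.

**LEMMA 4:** *Under a willing policy, for each $z\in\mathcal X$, $\pi_t(z)\to\mathbb 1_S(z)$ almost surely.*

*Proof.* Let $B$ be an open ball centred at $z$. For $t\le\infty$ put

$$p_t:=\mathbb P(z\in S\mid\mathcal F_t),\qquad q_t:=\mathbb P(S\cap B=\emptyset\mid\mathcal F_t).$$

Fix $\varepsilon\in(0,\frac14)$, and for finite $t\ge2$ consider the event

$$G_t:=\{p_t>\varepsilon,\ \ q_t>2\varepsilon,\ \ \omega_t\le\varepsilon\}\in\mathcal F_t.$$

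*Step 1: On $G_t$ the margin is thick.* Define the truncated cone

$$\Gamma:=\{sb:0\le s\le1,\ b\in B\cap\Phi_z\}\subseteq\Phi_z .$$

The set $B\cap\Phi_z$ has non-empty interior, and a small multiple of it lies in $\Gamma\cap\Phi$. So $c:=v(\Gamma\cap\Phi)>0$. Within $\Gamma$, define the nearly certain subjects and the marginal subjects:

$$A_t:=\{x\in\Gamma:\pi_t(x)>1-\varepsilon\},\qquad R_t:=\{x\in\Gamma:1-2\varepsilon<\pi_t(x)\le1-\varepsilon\}.$$

We claim that $a_tA_t\subseteq A_t\cup R_t$ on $G_t$. Take $x=sb\in A_t$, with $s\in[0,1]$ and $b\in B\cap\Phi_z$. By Lemma 3,

$$\pi_t(a_tsb)>1-2\varepsilon>1-q_t\ge\pi_t(b).$$

As $\pi_t$ is non-increasing along rays, this forces $a_ts<1$. Thus $a_tx\in\Gamma$ and $\pi_t(a_tx)>1-2\varepsilon$, which proves the claim. Now compare volumes, using $A_t\supseteq\Gamma\cap\Phi$:

$$v(R_t)\ge(a_t^n-1)\,v(A_t)\ge\frac c{t\log t}\qquad\text{on }G_t.\tag{3}$$

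*Step 2: The events $G_t$ cannot stay likely.* Suppose $G_t$ occurs and $x_t\in R_t$. Then $x_t$ is treated, because $1-2\varepsilon>\frac12$, and Lemma 2 gives $|p_{t+1}-p_t|\ge\beta\varepsilon^2$. As $x_t$ is uniform and independent of $\mathcal F_t$, (3) implies

$$1\ \ge\ \sum_{t\ge2}E(p_{t+1}-p_t)^2\ \ge\ c\beta^2\varepsilon^4\sum_{t\ge2}\frac{\mathbb P(G_t)}{t\log t}.$$

The series $\sum1/(t\log t)$ diverges, so $\liminf_t\mathbb P(G_t)=0$.

*Step 3: Passing to the limit.* Lemma 3 gives $\mathbb P(\omega_t>\varepsilon)\to0$. By Lévy's theorem and Fatou's lemma,

$$\mathbb P(p_\infty>\varepsilon,\ q_\infty>2\varepsilon)\le\liminf_t\bigl[\mathbb P(G_t)+\mathbb P(\omega_t>\varepsilon)\bigr]=0.$$

Since $\varepsilon$ was arbitrary, $p_\infty q_\infty=0$ almost surely. Now let the radius of $B$ decrease to zero along a sequence. As $S$ is closed, the events $\{S\cap B=\emptyset\}$ increase to $\{z\notin S\}$, so $q_\infty$ increases to $1-p_\infty$ almost surely. Therefore

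$$E\bigl(\mathbb 1_S(z)-p_\infty\bigr)^2=E\bigl[p_\infty(1-p_\infty)\bigr]=0.\qquad\square$$

### 4.3. Subjects Outside and Inside the Treatment Set

It remains to make the exceptional null set independent of the subject, and to pass from beliefs to decisions.

**THEOREM 1:** *Under any willing policy, almost surely, $\pi_t\to\mathbb 1_S$ uniformly on compact subsets of $\mathcal X\setminus\partial S$.*

*Proof.* Let $V$ be the intersection of $\mathcal X$ with an open ball of rational centre and radius. Almost surely, both $\mathcal X$ and $S\cap\mathcal X$ are closed convex sets with non-empty interior, so each is the closure of its rational points. Thus $V\subseteq S$ exactly when every rational point of $V$ is in $S$, and $V\cap S=\emptyset$ exactly when none is.

By Lemma 4, both events belong to $\mathcal F_\infty$ up to null sets. By Lévy's theorem their posterior probabilities converge almost surely to their indicators, simultaneously for the countably many $V$. Every point of $\mathcal X\setminus\partial S$ lies in some $V$ for which one of the two events occurs, and

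$$\mathbb P(V\subseteq S\mid\mathcal F_t)\le\pi_t(x)\le1-\mathbb P(V\cap S=\emptyset\mid\mathcal F_t)\qquad\text{for all }x\in V.$$

So $\pi_t\to\mathbb 1_S$ uniformly on each such $V$. Finitely many of them cover any compact subset of $\mathcal X\setminus\partial S$. □

We can now state the main result. As in Cripps (2016), let $\mathcal L:=\limsup_tT_t$ be the set of subjects who belong to $T_t$ at infinitely many dates.

**THEOREM 2:** *Let $\delta\in[0,1)$. Under any $\delta$-optimal policy, almost surely,*

$$\mathcal X\cap\operatorname{int}S\ \subseteq\ \liminf_{t\to\infty}T_t\ \subseteq\ \mathcal L\ \subseteq\ \mathcal X\cap S.\tag{4}$$

*Moreover, for any fixed sets $W^-\subseteq W^+\subseteq\mathcal X$, almost surely,*

$$W^-\subseteq\mathcal X\cap S\subseteq W^+\quad\Longrightarrow\quad W^-\subseteq\mathcal L\subseteq W^+.\tag{5}$$

*Proof.* The policy is willing, so Theorem 1 applies. If $x\in\mathcal X\cap\operatorname{int}S$, then $\pi_t(x)\to1$, and Lemma 1 gives $H_t(x)>0$ for all large $t$. If $x\in\mathcal X\setminus S$, then $\pi_t(x)\to0$, and Lemma 1 gives $H_t(x)<0$ for all large $t$. This proves (4).

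For (5) it suffices to show that, almost surely, $W^-\subseteq S$ implies $W^-\subseteq\operatorname{int}S$. We may suppose $W^-\neq\emptyset$. The inclusion $W^-\subseteq S$ says that $\gamma_k\ge\sup_{x\in W^-}\lambda_k^Tx$ for every $k$. Because $\mu$ has a density, equality has probability zero for each $k$. When all the inequalities are strict, $W^-\subseteq\operatorname{int}S$. □

To recover the statements in Cripps (2016), fix $\theta^*\in\Theta$ and $\eta>0$. Take $W^-=\tilde\theta^*_{-\eta}$ and $W^+=\tilde\theta^*_\eta$, his inner and outer $\eta$-approximations to $f(\theta^*)$ within $\mathcal X$. The premise of (5) holds on his conditioning event $\{\theta\in B(\theta^*,\eta)\}$, by the definition of that event. So whenever the event has positive probability,

$$\mathbb P\bigl(\tilde\theta^*_{-\eta}\subseteq\mathcal L\subseteq\tilde\theta^*_\eta\ \big|\ \theta\in B(\theta^*,\eta)\bigr)=1.$$

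For $\delta=0$ this is his Theorems 1 and 2 together. For $0<\delta<1$ it is their extension to every discount factor.

## A. APPENDIX

### A.1. Proof of Lemma 1

Write $\pi=\pi_t(x)$. The function $U$ is a supremum of linear functions and $\mu_t^++\mu_t^-=\mu_t$, so the square bracket in (2) is non-negative. Since $|w_\sigma|\le\beta$ and $\mu_{t,x}$ has mass $\pi$,

$$U(\mu_t^\pm)\le\tfrac12(1\mp\beta)\,U(\mu_t)+\beta^2\pi.$$

Adding these two inequalities shows that the bracket is at most $2\beta^2\pi\le2\beta\pi$. Hence

$$(1-\delta)\beta(2\pi-1)\ \le\ H_t(x)\ \le\ \beta\bigl(2\pi-(1-\delta)\bigr),$$

which gives both claims. □

### A.2. Payoff-Maximising Policies are $\delta$-Optimal

This is the usual principle of optimality, included for completeness. Let $\delta>0$. As $L^1(\mu)$ is separable, there is a countable list of policies whose payoffs $w_\sigma$ are $L^1(\mu)$-dense among the payoffs of all policies. By (1), $\mu_t$ and $\mu_t^\pm$ have bounded densities relative to $\mu$, so at these measures $U$ is a supremum over the list. It follows that $H_t(x)$ is a Borel function of $(h_t,x)$. Also, for any $\zeta>0$, the first listed policy whose payoff under $\mu_{t+1}$ exceeds $U(\mu_{t+1})-\zeta$ is a Borel function of $h_{t+1}$.

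Suppose a policy takes the strictly inferior action at date $t$ on an event $F$ of positive probability. Modify it to take the better action at date $t$ and to follow that listed policy afterwards. Its expected payoff rises by at least $\delta^t\bigl(E[\,|H_t(x_t)|\mathbb 1_F\,]-\zeta\bigr)$, which is positive for small $\zeta$. So the original policy was not payoff-maximising. □
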